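# Provable Capacity Limits of Hierarchical Concept Structure in Averaged Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept such as `dog` is commonly represented by the mean of the embeddings below it in a taxonomy. Hierarchical Angular Separation (HAS) asks each concept to be more similar to all of its descendants than to any concept in another branch. Recent work shows that contrastive learning transfers HAS from such averaged image prototypes to text. We ask how large a taxonomy the prototypes can hold in the first place.

For complete $b$-ary trees with distinguishable unit-norm leaves in $\mathbb R^d$, the answer is $\Theta(d^2)$ leaves, although the sphere has room for exponentially many. More generally, we determine the trade-off between size, dimension, margin and leaf separation up to constant factors. The best margin is exponentially small in the depth $L$, in every dimension.

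Uniform averaging is the cause. Weighted averages attain margin $1/L$, which is optimal for them up to a logarithm. Unconstrained embeddings have optimal margin $(1+o(1))\sqrt{(b+1)/(2(b-1)L)}$. Consequently, spreading each caption evenly over its leaves can be exponentially worse than attaching it to a single leaf.

## 1 Introduction

CLIP embeddings reflect the WordNet hierarchy without being trained to do so. Nguyen, Ding, MacDonald and Vidal [1] formalize this as HAS and prove that contrastive learning can pass it from images to text. In their model, each image prototype is the mean of the leaf prototypes below it, and each text embedding aligns with this mean after root-centering. An ordering is guaranteed to survive if its image-side margin exceeds an explicit threshold.

The theory therefore needs averaged prototypes that satisfy HAS with a usable margin. The construction in [1], which builds on [2], fits a $b$-ary tree of depth $L$ into only $L+b-1$ dimensions. However, its angles shrink by a factor of at least four per level. Both its margin and the cosine distance between sibling leaves are $O(16^{-L})$. This leads to our question: *how large a taxonomy can averaged prototypes represent while its classes remain distinguishable?*

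The obstruction starts from an identity. If the leaves have unit norm, the length of a prototype equals its mean cosine with its own leaves. Under HAS, a short prototype must therefore have small cosine with its siblings. Their mean is then shorter still, and the effect compounds up the tree. With $m$ distinguishable leaves, a level with $N$ nodes must have pairwise cosines at most about $\sqrt{N/m}$. Taking $N$ slightly larger than $d$ suggests the limit $m\approx d^2$.

This reasoning is incomplete, because HAS permits large negative cosines. The one-sided packing bound for a single level gives only $m=O(d^{7/3})$. Our main technical step uses the averaging relations between levels to control the negative cosines.

**Paper Contributions.**

1. **A capacity law for averaged prototypes.** Up to constants, a tree with $m$ unit-norm leaves can have margin $\gamma$ and leaf separation $\delta$ in $\mathbb R^d$ exactly when $m\lesssim(\gamma+\delta)^{-p}\min\{d,1/\gamma\}^2$. The exponent $p=p(b)$ is explicit, and the construction requires $d\gtrsim\log m$. For binary trees the optimal margin decays like $(0.873\ldots)^L$.

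2. **The cost of averaging.** The optimal margin becomes $\Theta(1/L)$ if leaf norms are free. It becomes $\Theta(L^{-1/2})$ if all vectors are free, and in that case we find the sharp constant. Both relaxations remove the quadratic limit.

3. **Limits of contrastive transfer.** In the centered linear-loss model of [1], leaf-uniform captions force an exponentially small text margin. Unbalanced but correct captions reach $1/L$, and no correct captions exceed $O(\log L/L)$.

## 2 Related Work

**Geometry of Hierarchical Concepts.** HAS, its margin and the averaging assumption are from [1]. Park et al. [3] describe hierarchies by orthogonal sums of simplices. Nguyen, Ding and Vidal [2] show that their orthogonal simplex model requires $d\ge L+b-1$, and [1, 2] give sufficient angle schedules. Our constructions also use orthogonal simplex increments, but our impossibility results assume no such structure. We know of no earlier bound on the size or margin of a general averaged HAS family.

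**Capacity of Embedding-Based Retrieval.** You et al. [4] retrieve ancestors in dimension $O(L\log m)$, using separate query and document vectors and summing random vectors along paths. Gokhale et al. [5] bound the dimension needed to represent reachability in more general hierarchies. Bangachev et al. [6] relate dimension to margin for general relevance matrices. These works leave the query vectors free. Here one vector serves as both query and document and is determined by the leaves, which raises the required dimension to $\Theta(\sqrt m)$.

**Spherical Codes and Margin Bounds.** We use Welch's inequality [7], the polynomial codes of DeVore [8] and random projection [9]. Steps 1 and 2 of Lemma A.2 are a packing argument for codes just beyond the orthoplex bound, a regime studied by Balla [10], and we claim no novelty for those two steps. The order $L^{-1/2}$ for unconstrained embeddings is what the perceptron bound [11] and the path sums of [4] suggest. Our contribution there is the sharp constant with one vector per concept.

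## 3 Hierarchical Angular Separation, Its Margin and Its Resolution

**Hierarchy.** We consider the complete $b$-ary tree of depth $L$, where $b,L\ge2$. It has $m=b^L$ leaves. The *height* of a node is $L$ minus its depth, and $u_t$ denotes the node at depth $t$ on the path to $u$. An *anchor* is a node that is neither the root nor a leaf. Two distinct nodes are *incomparable* if neither descends from the other. A *family* assigns a nonzero vector to every non-root node.

**Definition 3.1 (Margin and resolution).** The *margin* of a family $\{h_u\}$ is the minimum of
$$\cos(h_u,h_v)-\cos(h_u,h_w)$$
over anchors $u$, descendants $v$ of $u$, and nodes $w$ incomparable with $u$. The family satisfies HAS if its margin is positive [1]. Its *resolution* is the minimum of $1-\cos(h_\ell,h_{\ell'})$ over distinct leaves.

HAS alone allows sibling leaves to coincide, which is why we also track resolution.

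**Definition 3.2 (Averaged and weighted families).** A family is:

- *weighted* if each anchor's vector is a nonnegative combination of the leaf vectors below it;
- *averaged* if that combination is the mean, which is *prototype consistency* in [1];
- *unit-averaged* if it is averaged and all leaves have unit norm;
- *centered* if its leaf vectors sum to zero.

Unless stated otherwise, the constants $c,C>0$ and those implicit in $O$, $\Theta$ and $\asymp$ depend only on $b$. We write $x^\pm=\max\{\pm x,0\}$.

## 4 Provable Capacity of Hierarchical Angular Separation

We first treat unit-averaged families, then relax the averaging constraint, and finally return to contrastive learning.

### 4.1 Averaged Prototype Analysis

With the convention $1/0=\infty$, define
$$\alpha=\frac{3b-1}{2b},\qquad p=\frac{\log b}{\log\alpha},\qquad \Phi(d,\gamma,\delta)=\frac{\min\{d,1/\gamma\}^2}{(\gamma+\delta)^p}.$$
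For binary trees, $\alpha=5/4$ and $p\approx3.106$.

**Theorem 4.1 (Capacity Law).** *There are $c,C>0$ such that the following hold for all $d\ge1$ and all $\gamma,\delta\ge0$ with $\gamma+\delta>0$.*

*(i) If a unit-averaged family in $\mathbb R^d$ has margin at least $\gamma$ and resolution at least $\delta$, then $m\le C\,\Phi(d,\gamma,\delta)$.*

*(ii) If $\gamma,\delta\le c$, $d\ge CL$ and $m\le c\,\Phi(d,\gamma,\delta)$, then some centered unit-averaged family in $\mathbb R^d$ satisfies HAS with margin at least $\gamma$ and resolution at least $\delta$.*

The proof is in Appendix B. The two factors of $\Phi$ come from two ranges of heights. Near the leaves, the gap between a prototype's norm and $1$ grows by a factor of about $\alpha$ per level. Once that gap is constant, squared norms shrink by a factor of about $b$ per level, until the margin or the dimension is exhausted.

**Corollary 4.2 (Quadratic Capacity and Optimal Margin).**

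*(i) Fix a sufficiently small $\delta>0$. As $d\to\infty$, the largest tree with a unit-averaged HAS family of resolution at least $\delta$ in $\mathbb R^d$ has $\Theta_{b,\delta}(d^2)$ leaves.*

*(ii) For $d\ge CL$, the supremum of the margin over unit-averaged families in $\mathbb R^d$ is*
$$\Theta\Big(\min\big\{m^{-1/(p+2)},\,(d^2/m)^{1/p}\big\}\Big).\tag{1}$$
*The same holds for centered families.*

Part (i) is the case $\gamma=0$ of Theorem 4.1. Part (ii) follows by setting $\delta=0$ and solving for $\gamma$.

Class means of normalized image embeddings do not have exactly equal norms. The quadratic limit persists in that setting.

**Proposition 4.3 (Comparable Leaf Norms).** *Suppose an averaged family in $\mathbb R^d$ satisfies HAS, has leaf norms in $[1/\kappa,1]$, and has resolution at least $\delta>0$. Then $m\le C(b,\kappa,\delta)\,d^2$.*

The proof is in Appendix B.3. Averaging equally many images per leaf always gives an averaged family, so the proposition needs no model of the encoder or the noise.

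### 4.2 Weighted and Unconstrained Embedding Analysis

**Theorem 4.4 (Margin of Weighted Families).** *Let $K=\lceil\log_bL\rceil$, and allow any dimension.*

*(i) Every weighted family has margin at most $4K/(L-1)$.*

*(ii) Every averaged family has margin at most $4/(L+1-K)$.*

*(iii) Some centered weighted family with unit-norm leaves has margin at least $1/L$. Averaged families with unequal leaf norms approach this margin.*

**Theorem 4.5 (Margin of Unconstrained Families).** *As $L\to\infty$, the largest margin over all families in all dimensions is*
$$\Big(1+O\Big(\frac{\log L}{\sqrt L}\Big)\Big)\sqrt{\frac{b+1}{2(b-1)L}}.$$

The proofs are in Appendices C and D. Since these margins are only polynomially small, they survive dimension reduction (Appendix E).

**Corollary 4.6 (Capacity without Uniform Averaging).** *HAS with resolution at least $1/4$ is achievable in dimension $O(\log^3m)$ by weighted families, and in dimension $O(\log^2m)$ by unconstrained families.*

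### 4.3 Consequences for Contrastive Transfer

In the model of [1], the image embeddings are fixed and each leaf has $n$ images. Every image is captioned by a node on its root-to-leaf path. We assume that every non-root node is used as a caption. Captions are *leaf-uniform* if each non-root node captions equally many images from each leaf below it.

Let $\bar z_u$ be the mean of the images captioned $u$, and let $\bar z$ be the mean of all images. By [1], the ridge-regularized linear contrastive loss is minimized by text embeddings
$$a_u=c_u(\bar z_u-\xi_u\bar z),$$
with explicit scalars $c_u>0$ and $\xi_u$.

**Corollary 4.7 (Best Achievable Text Margin).** *Suppose every image equals its leaf prototype, and the leaf prototypes are unit vectors that sum to zero.*

*(i) With leaf-uniform captions, the text embeddings obey Theorem 4.1(i). For $d\ge CL$, their best margin over all choices of prototypes is given by (1).*

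*(ii) With arbitrary captions along paths, their margin is at most $4\lceil\log_bL\rceil/(L-1)$.*

*(iii) If $d\ge m-1$ and $n\ge L$, margin $1/L$ is attained by suitable prototypes when each concept captions images from only one of its leaves.*

The proof is in Appendix E. Caption imbalance enters the guarantees of [1] as an error term. Corollary 4.7 shows that it can also increase the achievable margin exponentially.

**Limitations.** Our results concern exact HAS on complete trees. They do not bound the violation percentage or cover unbalanced taxonomies such as WordNet. The constants are not optimized, so we make no numerical prediction for a particular CLIP model. Corollary 4.7 assumes centered, noise-free images. For weighted families, a factor of $\log L$ between the upper and lower bounds remains open.

## 5 Conclusion

Prototypes formed by averaging distinguishable unit vectors can satisfy HAS on a complete tree with order $d^2$ leaves, and no more. Their margin decays exponentially with depth, at a rate we determined. Both limits disappear when a concept may weight its leaves unequally. Whether joint training of the two encoders exploits this freedom is an open question.

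## References

[1] N. Nguyen, T. Ding, L. E. MacDonald, R. Vidal. Provable cross-modal transfer of hierarchical concept structure in CLIP embeddings. arXiv:2611.17671, 2026.

[2] N. Nguyen, T. Ding, R. Vidal. Hierarchical concept embedding & pursuit for interpretable image classification. arXiv:2602.11448, 2026.

[3] K. Park, Y. J. Choe, Y. Jiang, V. Veitch. The geometry of categorical and hierarchical concepts in large language models. ICLR, 2025.

[4] C. You, R. Jayaram, A. T. Suresh, R. Nittka, F. Yu, S. Kumar. Hierarchical retrieval: the geometry and a pretrain-finetune recipe. arXiv:2509.16411, 2025.

[5] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

[6] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[7] L. R. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory, 1974.

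[8] R. A. DeVore. Deterministic constructions of compressed sensing matrices. J. Complexity, 2007.

[9] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.

[10] I. Balla. Orthonormal representations, vector chromatic number, and extension complexity. Bull. London Math. Soc., 2024.

[11] A. B. J. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

## A Supporting Lemmas

### A.1 Decay of prototype norms

For $\gamma\ge0$, define the increasing function
$$F(r)=r\sqrt{\frac{1+(b-1)(r-\gamma)^+}{b}},\qquad 0\le r\le1.$$

**Lemma A.1 (Orbits of $F$).** *Let $\gamma\in[0,2]$, $r_1\in[1/2,1]$ and $r_{k+1}=F(r_k)$. Suppose $x_1:=1-r_1+\gamma>0$. Then $r_k^2\asymp\min\{1,x_1^{-p}b^{-k}\}$ for all $k\ge1$.*

*Proof.* Put $x_k=1-r_k+\gamma$ and $\theta=(b-1)/b$, so that $\alpha=1+\theta/2\ge5/4$. The sequence $x_k$ is nondecreasing. While $x_k\le1/4$,
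$$x_{k+1}=x_k+r_k\big(1-\sqrt{1-\theta x_k}\big).$$
We have $1-x_k\le r_k\le1$, and $y/2\le1-\sqrt{1-y}\le y/2+y^2/2$ on $[0,1]$. Hence
$$|x_{k+1}-\alpha x_k|\le x_k^2/2,$$
and in particular $x_{k+1}\ge9x_k/8$.

Let $k_0$ be the first index with $x_{k_0}>1/4$. Then $\sum_{k<k_0}x_k\le9/4$. Multiplying the ratios $x_{k+1}/(\alpha x_k)$ gives $x_{k_0}\asymp\alpha^{k_0}x_1$. Since $1/4<x_{k_0}\le3$, it follows that $b^{k_0}\asymp x_1^{-p}$.

For $k\le k_0$ we have $r_k\ge1/(2\sqrt b)$. For $k\ge k_0$ we have $(r_k-\gamma)^+\le3/4$, so $r_{k+1}^2\le\frac78r_k^2$ and $\sum_{k\ge k_0}r_k\le16$. Moreover,
$$1\le b\,r_{k+1}^2/r_k^2\le e^{(b-1)r_k}.$$
Multiplying gives $r_k^2\asymp b^{k_0-k}$ for $k\ge k_0$. ∎

### A.2 Packing averaged vectors

**Lemma A.2 (Dimension Bound).** *Let $\{\mu_u\}$ be an averaged family in $\mathbb R^d$, write $r_u=\|\mu_u\|$, and let $A\ge1$. Suppose that*

*(a) $\cos(\mu_u,\mu_w)\le\min\{r_u,r_w\}$ for all incomparable anchors $u,w$;*

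*(b) $r_u^2\le Ab^{-k}$ for every anchor $u$ of height $k$.*

*Then $m\le CAd^2$.*

*Proof.* Let $l$ be minimal with $N:=b^l\ge40d$, so that $N<40bd$. Put $Q=AN/m$. It suffices to show $Q\ge c/d$, so assume $Q<1/d$. Then $N<m$, and the nodes at depths $1,\dots,l$ are anchors.

Let $\Omega$ be the set of $N$ nodes at depth $l$. For a node $w$ at depth between $1$ and $l$, let $n_w$ be the number of nodes of $\Omega$ in its subtree. By (b), $r_w^2\le Q/n_w$.

For $u,w\in\Omega$, put $h_u=\mu_u/r_u$ and $G_{uw}=\langle h_u,h_w\rangle$. Since $G$ has unit diagonal and rank at most $d$, Welch's inequality gives
$$\sum_{u,w\in Z}G_{uw}^2\ge|Z|^2/d\qquad\text{for every }Z\subseteq\Omega.\tag{2}$$

**Step 1: Prove a one-sided Bessel inequality.** Fix $u\in\Omega$ and numbers $0\le x_w\le G_{uw}^-$. Put $X=\sum_wx_w^2$ and $s=\sum_wx_w\sqrt{r_w}$. By (a), $G_{ww'}\le\sqrt{r_wr_{w'}}$ for $w\ne w'$. Therefore
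$$X\le-\Big\langle h_u,\sum_wx_wh_w\Big\rangle\le\Big\|\sum_wx_wh_w\Big\|\le\sqrt{X+s^2}.$$
Solving for $X$ gives
$$\sum_wx_w^2\le1+\sum_wx_w\sqrt{r_w}.\tag{3}$$

**Step 2: Discard very short vectors.** Let $\varepsilon=(4d)^{-2/3}$, let $Z=\{u\in\Omega:r_u\le\varepsilon\}$, and put $N_0=|Z|$. Since $\sum_{u,w\in Z}G_{uw}\ge0$, we have $\sum_{u,w\in Z}G_{uw}^-\le N_0+\varepsilon N_0^2$. Apply (3) in each row of $Z$ and combine with (2):
$$\frac{N_0^2}{d}\le N_0+\varepsilon^2N_0^2+N_0+\sqrt\varepsilon\,(N_0+\varepsilon N_0^2)\le3N_0+\frac{N_0^2}{2d}.$$
Thus $N_0\le6d$, and $\Omega'=\Omega\setminus Z$ has at least $N/2$ elements.

**Step 3: Split the negative cosines into two parts.** Fix $u\in\Omega$. For $w$ incomparable with $u$ and of depth at most $l$, put $S_u(w)=n_w\langle h_u,\mu_w\rangle$. By (a) and (b),
$$S_u(w)\le n_wr_w\min\{r_u,r_w\}\le B_u(n_w),\qquad B_u(n):=\min\{r_u\sqrt{nQ},\,Q\}.$$
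If $w$ has depth less than $l$, averaging shows that $S_u(w)$ is the sum of $S_u(v)$ over the children $v$ of $w$. Hence
$$\sum_vS_u(v)^-=-S_u(w)+\sum_vS_u(v)^+\le S_u(w)^-+bB_u(n_w).\tag{4}$$
Let $\mathcal M_u$ be the set of siblings of $u_1,\dots,u_l$. Their subtrees partition $\Omega\setminus\{u\}$. Put $Y_u=\sum_{w\in\mathcal M_u}S_u(w)^-$.

Place an *initial* mass $S_u(w)^-$ at each $w\in\mathcal M_u$. Place an *additional* mass $bB_u(n_w)$ at each node $w$ that is incomparable with $u$ and has depth less than $l$. Working downward, (4) allows each node to pass exactly $S_u(v)^-$ to each child $v$ and discard the rest. Tracking the two kinds of mass gives
$$r_wG_{uw}^-=y_{uw}+a_{uw}\quad(w\in\Omega\setminus\{u\}),\qquad y_{uw},a_{uw}\ge0,\qquad\sum_wy_{uw}\le Y_u.$$

For each $n$, at most $N/n$ nodes have $n_w=n$, and their subtrees are disjoint. Their additional mass contributes a vector of $\ell^3$-norm at most $(N/n)^{1/3}bB_u(n)$ to $(a_{uw})_w$. As $n$ runs over the powers of $b$, these bounds increase geometrically up to $n=Q/r_u^2$ and decrease geometrically afterwards. The triangle inequality therefore gives
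$$\sum_wa_{uw}^3\le CNQ^2r_u^2.\tag{5}$$

**Step 4: Bound the initial mass.** The set $\mathcal M_u$ contains $b-1$ nodes with $n_w=n$ for each $n=1,b,\dots,N/b$. Since $NQ<40b$,
$$\sum_{w\in\mathcal M_u}S_u(w)^+\le Cr_u\sqrt{NQ}\le Cr_u.$$
Also,
$$\sum_{u\in\Omega}r_u\sum_{w\in\mathcal M_u}S_u(w)=\sum_{u\ne w\in\Omega}\langle\mu_u,\mu_w\rangle\ge-\sum_{u\in\Omega}r_u^2.$$
Using $S^-=S^+-S$, we obtain
$$\sum_{u\in\Omega}r_uY_u\le C\sum_{u\in\Omega}r_u^2\le CNQ.\tag{6}$$

**Step 5: Bound the sum of squared cosines.** Let $P$ be the set of ordered pairs $(u,w)$ of distinct elements of $\Omega'$ with $r_u\le r_w$. For $u\in\Omega'$ we have $r_u^{-3/2}<4d$. Applying (3) with $x_w=y_{uw}/r_w$ gives
$$\sum_{w:(u,w)\in P}\frac{y_{uw}^2}{r_w^2}\le1+\frac{Y_u}{\sqrt{r_u}}\le1+4d\,r_uY_u.$$
By (6) and $d\le N$,
$$\sum_P\frac{y_{uw}^2}{r_w^2}\le N+CN^2Q.\tag{7}$$

For the additional mass, observe that
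$$\sum_{u,w\in\Omega'}\frac{G_{uw}}{\max\{r_u,r_w\}}=\int_0^\infty\Big\|\sum_{u\in\Omega':\,1/r_u>t}h_u\Big\|^2dt\ge0.$$
The diagonal terms sum to at most $N/\varepsilon\le N^2$, and by (a) each off-diagonal term is at most $1$. The negative terms thus have total size at most $2N^2$, so
$$\sum_P\frac{a_{uw}}{r_w^2}\le\sum_P\frac{G_{uw}^-}{r_w}\le2N^2.$$
By (5) and $r_w\ge r_u$, we also have $\sum_Pa_{uw}^3/r_w^2\le CN^2Q^2$. Cauchy–Schwarz now gives
$$\sum_P\frac{a_{uw}^2}{r_w^2}\le CN^2Q.\tag{8}$$

Finally, $(G_{uw}^+)^2\le Q$ for $u\ne w$. Combining (2), (7) and (8),
$$\frac{N^2}{4d}\le\sum_{u,w\in\Omega'}G_{uw}^2\le N+N^2Q+4\sum_P\frac{y_{uw}^2+a_{uw}^2}{r_w^2}\le5N+CN^2Q.$$
Since $N\ge40d$, we have $5N\le N^2/(8d)$. Therefore $Q\ge c/d$. ∎

## B Proof of the Capacity Law

### B.1 Proof of Theorem 4.1(i)

Let $\{\mu_u\}$ be the family. Necessarily $\gamma,\delta\le2$. Let $R_k$ be the largest norm at height $k$.

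**Step 1: Bound the norms.** For an anchor $u$, the mean of $\cos(\mu_u,\mu_\ell)$ over its leaves is $\|\mu_u\|$. Some leaf has cosine at most this mean, so
$$\cos(\mu_u,\mu_w)\le\|\mu_u\|-\gamma\qquad\text{for every $w$ incomparable with $u$}.\tag{9}$$
Expanding the squared norm of a mean of $b$ children gives $R_{k+1}\le F(R_k)$ for $1\le k\le L-2$. The same expansion for leaves gives $R_1^2\le1-(b-1)\delta/b$, so $R_1\le1-\delta/4$. Since $F$ is increasing, Lemma A.1 with $r_1=1-\delta/4$ yields
$$R_k^2\le Ab^{-k}\quad(1\le k\le L-1),\qquad A=C(\gamma+\delta)^{-p}\ge1.$$

**Step 2: Use the margin.** Let $u,w$ be distinct children of the root. Averaging (9) over the leaves of $w$ gives $-\|\mu_w\|\le\|\mu_u\|-\gamma$. Thus $\gamma^2\le4R_{L-1}^2\le4Ab/m$.

**Step 3: Use the dimension.** By Step 1, Lemma A.2 applies and gives $m\le CAd^2$. Together with Step 2, this proves $m\le C\Phi$. ∎

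### B.2 Proof of Theorem 4.1(ii)

Assume $\gamma,\delta\le\eta$ and $m\le\eta\Phi$, where $\eta\le1/8$ will be chosen small. No constant below depends on $\eta$. If $\gamma=0$, replace it by $\min\{\delta,1/d\}$, which decreases $\Phi$ by a factor of at most $2^p$. We may thus assume $\gamma>0$ and $m\le2^p\eta\Phi$.

**Step 1: Choose the norms.** Let $r_k$ be the orbit of $F$ with $r_1=1-2\delta$. Put $\rho_0=0$, $\rho_L=1$ and $\rho_t=r_{L-t}$ for $1\le t<L$. This sequence is nondecreasing. By Lemma A.1,
$$\rho_t^2\ge c\min\Big\{1,\frac{b^t}{\eta\min\{d,1/\gamma\}^2}\Big\}\qquad(1\le t<L).$$
For small $\eta$, and with $\Lambda=\max\{1,\sqrt\eta\,d\}$, it follows that
$$\rho_t\ge4\gamma,\qquad\rho_t^2\ge c\min\{1,b^t/\Lambda^2\}.\tag{10}$$
For $2\le t<L$, the recursion therefore reads
$$b\rho_{t-1}^2=\rho_t^2\big(1+(b-1)(\rho_t-\gamma)\big).\tag{11}$$

**Step 2: Choose a code for each depth.** For $0\le t<L$, we assign unit vectors $f_u\in\mathbb R^{d_t}$ to the nodes at depth $t$ so that distinct nodes satisfy
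$$0\le\langle f_u,f_w\rangle\le\tfrac54\rho_t.\tag{12}$$
Let $t_*$ be the largest $t$ with $\rho_t<4/5$. If $t=0$ or $t>t_*$, take $d_t=1$ and $f_u=1$.

By (11), $\rho_{t-1}^2\le0.9\rho_t^2$ for $2\le t\le t_*$. By (10), $\rho_t^2\ge c$ once $t\ge1$ and $b^t\ge\Lambda^2$. Hence $b^{t_*}\le C\Lambda^2$, and so $\rho_t^2\ge cb^t/\Lambda^2$ for $1\le t\le t_*$.

For these depths, use an orthonormal basis if $b^t\le\Lambda$. Otherwise choose a prime $q\in(X,2X]$, where $X=\max\{4/\rho_t,b^{t/4}\}$. Consider the normalized indicator vectors of the graphs of polynomials of degree at most $3$ over $\mathbb F_q$. These are $q^4\ge b^t$ unit vectors in $\mathbb R^{q^2}$, with pairwise inner products in $[0,3/q]$ [8]. They satisfy (12), and
$$d_t=q^2\le C(\Lambda^2b^{-t}+b^{t/2}).$$
Summing over $\Lambda<b^t\le C\Lambda^2$ and adding the other depths gives $\sum_td_t\le L+C\Lambda$.

**Step 3: Define the family.** Let $\sigma_1,\dots,\sigma_b\in\mathbb R^{b-1}$ be unit vectors with sum zero and pairwise inner product $-1/(b-1)$. If $u$ has depth $t$ and is the $i$th child of $v$, put $e_u=f_v\otimes\sigma_i$. Different depths use orthogonal blocks of coordinates. For $u$ at depth $l$, define
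$$\mu_u=\sum_{t=1}^l\sqrt{\rho_t^2-\rho_{t-1}^2}\;e_{u_t}.$$
Then $\|\mu_u\|=\rho_l$, and the family is centered and unit-averaged. It uses at most $(b-1)(L+C\Lambda)$ dimensions. This is at most $d$ when $\eta$ is small and $d\ge CL$.

**Step 4: Check the margin.** Put $\varphi(x)=x^{3/2}-\gamma x$. We claim that distinct nodes at a common depth $t<L$ satisfy
$$\langle\mu_u,\mu_w\rangle\le\varphi(\rho_t^2)=(\rho_t-\gamma)\rho_t^2.\tag{13}$$
For $t=1$ the left side is negative. For siblings with $t\ge2$ it equals $(b\rho_{t-1}^2-\rho_t^2)/(b-1)$, so (11) gives equality. For non-siblings, induction and (12) bound it by
$$\varphi(\rho_{t-1}^2)+\tfrac54\rho_{t-1}(\rho_t^2-\rho_{t-1}^2).$$
This is at most $\varphi(\rho_t^2)$, because (10) gives $\varphi'(x)=\frac32\sqrt x-\gamma\ge\frac54\rho_{t-1}$ for $x\ge\rho_{t-1}^2$.

Now let $u$ be an anchor at depth $l$. A descendant at depth $i$ has cosine $\rho_l/\rho_i\ge\rho_l$ with $u$. If $w$ is incomparable with $u$ and has depth $i$, put $t=\min\{l,i\}$. By (13),
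$$\cos(\mu_u,\mu_w)=\frac{\langle\mu_{u_t},\mu_{w_t}\rangle}{\rho_l\rho_i}\le\rho_t-\gamma\le\rho_l-\gamma.$$
The margin is therefore at least $\gamma$.

**Step 5: Check the resolution.** Put $\rho=\rho_{L-1}=1-2\delta$. Sibling leaves have $1-\cos=(1-\rho^2)b/(b-1)\ge2\delta$. By (13), other pairs have cosine at most $\rho^3+1-\rho^2$. For them, $1-\cos\ge2\delta(1-2\delta)^2\ge\delta$. ∎

### B.3 Proof of Proposition 4.3

Let $\omega_u$ be the mean leaf norm in the subtree of $u$, and put $\tilde r_u=\|\mu_u\|/\omega_u\le\min\{1,\kappa\|\mu_u\|\}$. This is the mean cosine of $u$ with its leaves, weighted by their norms. HAS thus gives $\cos(\mu_u,\mu_w)\le\tilde r_u$ for every anchor $u$ and incomparable $w$.

The vector $\mu_u/\omega_u$ is a convex combination of the vectors $\mu_v/\omega_v$ of its children, with weights $\pi_v\le\kappa/(\kappa+1)$. Hence $\sum_{v\ne v'}\pi_v\pi_{v'}\ge1/(\kappa+1)$. Let $\tilde R_k$ be the largest $\tilde r_u$ at height $k$. Expanding squared norms gives
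$$\tilde R_1^2\le1-\frac{\delta}{\kappa+1},\qquad\tilde R_{k+1}^2\le\tilde R_k^2\Big(1-\frac{1-\tilde R_k}{\kappa+1}\Big).$$
So $\tilde R_k$ decays geometrically, and $\sum_k\tilde R_k\le C(\kappa,\delta)$.

The largest norms themselves satisfy $R_{k+1}^2\le R_k^2(1+(b-1)\tilde R_k)/b$. Therefore $R_k^2\le C(b,\kappa,\delta)b^{-k}$. Apply Lemma A.2 to the family $\{\kappa\mu_u\}$. ∎

## C Proof of the Margin Bounds for Weighted Families

We prove Theorem 4.4. For (i) and (ii), we may assume that the margin $\gamma$ exceeds $4/L$, since both bounds are at least $4/L$.

Let $h_u$ denote the unit direction of each vector. For an anchor $u$, there is a probability distribution $\pi_u$ on its leaves such that
$$g_u:=\sum_\ell\pi_u(\ell)h_\ell=r_uh_u,\qquad0<r_u\le1.$$
Let $s_u$ be the least cosine of $u$ with one of its leaves, and put $T_u=r_us_u$. Then $s_u\le r_u$, and $\langle h_u,h_w\rangle\le s_u-\gamma$ for incomparable $w$. In particular $s_u-\gamma\ge-1$.

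**Step 1: Find a starting anchor.** Depth $K\le L-1$ has $b^K\ge L$ nodes. Two of them have cosine at least $-1/(b^K-1)\ge-2/L>-\gamma/2$. Some $u$ at this depth therefore has $\sqrt{T_u}\ge s_u>\gamma/2$.

**Step 2: Descend.** We show that an anchor $u$ of height greater than $K$ has a descendant $v$, $K$ levels below it, with
$$T_u\le T_v-\gamma r_v/2.\tag{14}$$
Choose $v$ whose leaves have total $\pi_u$-mass $\zeta\le b^{-K}<\gamma/4$. Since $g_v$ is a convex combination of leaves of $u$,
$$T_u\le\langle g_u,g_v\rangle\le r_v\big((1-\zeta)(s_v-\gamma)+\zeta\big)\le r_v(s_v-\gamma+2\zeta).$$
This proves (14).

For an averaged family, (14) holds for a child whenever $u$ has height at least two. Take $\pi_u(\ell)$ proportional to the leaf norm. Then $g_u=\sum_v\pi_vg_v$ is a convex combination over the children. For a child $v'$, testing against a leaf that attains $s_{v'}$ gives
$$T_u\le\sum_v\pi_vT_v-\gamma\sum_{v\ne v'}\pi_vr_v.$$
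Averaging over $v'$ gives $T_u\le\sum_v\pi_v(T_v-\gamma r_v/2)$, so some child satisfies (14).

**Step 3: Count the steps.** If $T_u>0$ and (14) holds, then $T_v>0$ and $r_v\ge\sqrt{T_v}$. It follows that $\sqrt{T_v}-\sqrt{T_u}\ge\gamma/4$. After $n$ steps from the starting anchor, $1\ge(n+2)\gamma/4$. Taking $n=\lfloor(L-1)/K\rfloor-1$ proves (i), and taking $n=L-1-K$ proves (ii).

**Step 4: Construct a family.** Choose unit vectors $e_u$ that form a centered regular simplex within each sibling group, with different groups orthogonal. This uses $m-1$ dimensions. Put $h_\ell=L^{-1/2}\sum_{t=1}^Le_{\ell_t}$, and give each anchor the vector of its leftmost leaf. The family is centered and weighted.

Leaves whose paths first differ at depth $j$ have cosine $(j-1-\frac1{b-1})/L$. For an anchor at depth $l$, each descendant has either the same vector or $j\ge l+1$. Each incomparable node has $j\le l$. The margin is thus at least $1/L$.

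Finally, scale the $i$th leaf from the left by $\varepsilon^i$ and form the averaged family. Its directions converge to those above as $\varepsilon\to0$. This proves (iii). ∎

## D Proof of the Margin Law for Unconstrained Families

We prove Theorem 4.5. Steps 1–3 give the upper bound for a family of unit vectors with margin $\gamma>0$.

**Step 1: Average along a random path.** Let $u_1,\dots,u_L$ be the path to a uniformly random leaf, with natural filtration $\mathcal F_t$. Put $H_l=h_{u_l}$. For $1\le t\le l$, define
$$Y_{l,t}=\mathbb E[H_l\mid\mathcal F_t]-\mathbb E[H_l\mid\mathcal F_{t-1}],\qquad P_{l,t}=\mathbb E\|Y_{l,t}\|^2.$$
Orthogonality of martingale increments gives $\sum_tP_{l,t}\le1$.

Fix $l<i\le L$, and put
$$z_t=\mathbb E\langle Y_{l,t},Y_{i,t}\rangle,\qquad G_t=\mathbb E\big\langle\mathbb E[H_l\mid\mathcal F_t],\mathbb E[H_i\mid\mathcal F_t]\big\rangle.$$
Then $G_t-G_{t-1}=z_t$ and $G_l=\mathbb E\langle H_l,H_i\rangle$.

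For $1\le j\le l$, let a second path $u'$ agree with the first through depth $j-1$ and then continue independently. The mean of $\langle h_{u_l},h_{u'_i}\rangle$ is $G_{j-1}$. Conditional on $u'_j=u_j$, an event of probability $1/b$, it is $G_j$. Conditional on $u'_j\ne u_j$, it is therefore $G_{j-1}-z_j/(b-1)$. In that case $u'_i$ is incomparable with $u_l$, and the first path is still uniform. Hence
$$\gamma\le\sum_{t=j}^lz_t+\frac{z_j}{b-1}.\tag{15}$$

**Step 2: Combine the inequalities.** Let $J=\lceil\log_2L\rceil$ and $l>J$. Multiply (15) at $j=l-k$ by $(1-1/b)b^{-k}$, and sum over $0\le k\le J$. The coefficient of $z_{l-k}$ is $(1+1/b)b^{-k}-b^{-J-1}$, which lies in $[0,(1+1/b)b^{-k}]$. Put
$$A_l=\sum_{k=0}^JP_{l,l-k},\qquad g=(1-b^{-J-1})^2\,\frac{b-1}{b+1}\,\gamma^2.$$
Using $|z_t|\le\sqrt{P_{l,t}P_{i,t}}$ and Cauchy–Schwarz, we get $A_l>0$ and
$$D_l:=\frac g{A_l}\le(1-b^{-2})\sum_{k=0}^Jb^{-2k}P_{i,l-k}.$$
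Put $S_n=\sum_{J<l\le n}D_l$. Summing over $l$ gives $S_n\le\sum_{t\le n}P_{i,t}$ for all $n<i$. Consequently,
$$S_{L-1}\le1,\qquad A_i\le1-S_{i-J-1}\quad(J<i<L).$$

**Step 3: Sum over depths.** For $J<i<L$,
$$g=D_iA_i\le D_i(1-S_i)+D_i(S_i-S_{i-J-1}).$$
We have $\sum_iD_i(1-S_i)\le\int_0^1(1-s)\,ds=1/2$ and $\sum_i(S_i-S_{i-J-1})\le J+1$, with all terms nonnegative. At most $\sqrt L$ indices have $D_i>L^{-1/2}$. Summing over the others gives
$$(L-1-J-\sqrt L)\,g\le\frac12+\frac{J+1}{\sqrt L}.$$
This is the claimed upper bound.

**Step 4: Construct a matching family.** Use the vectors $e_u$ from Step 4 of Appendix C. Put
$$g_0=\frac1{2(L+1)},\qquad a_t=\sqrt{1-2g_0t},\qquad\beta_t=\sqrt{g_0/a_t},\qquad\gamma_0=\sqrt{g_0\,\frac{b+1}{b-1}}.$$
For $u$ at depth $l$, define $h_u=x_u+y_u$, where
$$x_u=\gamma_0\Big(1-\frac1b\Big)\sum_{t=1}^l\frac{b^{t-l}}{\beta_t}e_{u_t},\qquad y_u=\sum_{t=1}^l\beta_te_{u_t}.$$
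If $v$ descends from $u$, then $\langle x_u,y_v\rangle=\gamma_0(1-b^{-l})$ and $\langle y_u,y_v\rangle=\|y_u\|^2$. The remaining two terms of $\langle h_u,h_v\rangle$ are nonnegative.

Now let $w$ be incomparable with $u$, with paths first differing at depth $j$. The identity $\sum_{t=1}^{j-1}b^t-b^j/(b-1)=-b/(b-1)$ gives $\langle x_u,y_w\rangle=-\gamma_0b^{-l}$. In the same way, $\langle y_u,x_w\rangle<0$. Clearly $\langle y_u,y_w\rangle\le\|y_u\|^2$. The term $\langle x_u,x_w\rangle$ is a positive multiple of
$$\sum_{t<j}b^{2t}a_t-\frac{b^{2j}a_j}{b-1},$$
which is negative because $b^ta_t$ is nondecreasing for $1\le t\le L$. Therefore $\langle h_u,h_v\rangle-\langle h_u,h_w\rangle\ge\gamma_0$.

**Step 5: Normalize.** We have $a_{l-k}\le a_l+\sqrt{k/(L+1)}$ and $g_0/a_t\le a_t-a_{t+1}$. Hence
$$\|x_u\|^2=(1-b^{-2})\sum_{k=0}^{l-1}b^{-2k}a_{l-k}\le a_l+O(L^{-1/2}),$$
$$\|y_u\|^2\le1-a_{l+1}\le1-a_l+O(L^{-1/2}).$$
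Since $\langle x_u,y_u\rangle\le\gamma_0$, we obtain $\|h_u\|^2\le1+O(L^{-1/2})$. Give each node its own extra coordinate to raise all norms to the largest one. Inner products between distinct nodes do not change, so the margin is at least $\gamma_0(1-O(L^{-1/2}))$. ∎

## E Proofs of the Remaining Corollaries

**Proof of Corollary 4.6.** By [9], any $M$ nonzero vectors can be mapped linearly into $O(\varepsilon^{-2}\log M)$ dimensions while changing each cosine by at most $\varepsilon$.

In the weighted construction of Appendix C, add a new orthogonal unit vector to each leaf before copying leaves to anchors. This halves the cosines between distinct leaves, giving margin at least $1/(2L)$ and resolution at least $1/2$. Project with $\varepsilon=1/(8L)$. The result is a weighted HAS family of resolution at least $1/4$ in $O(L^3)$ dimensions.

In the normalized construction of Appendix D, add a new orthogonal unit vector to every node, and project with $\varepsilon=c/\sqrt L$. This uses $O(L^2)$ dimensions. ∎

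**Proof of Corollary 4.7.** The hypotheses give $\bar z=0$, so each $a_u$ is a positive multiple of $\bar z_u$. Margins and resolutions are unchanged by such scalings.

With leaf-uniform captions, $\{\bar z_u\}$ is the unit-averaged family generated by the leaf prototypes. Part (i) follows from Theorem 4.1 and Corollary 4.2.

With arbitrary captions along paths, $\{\bar z_u\}$ is a weighted family. Part (ii) follows from Theorem 4.4(i).

For (iii), use the leaf vectors of Appendix C. Let each anchor caption one image of its leftmost leaf, and caption every remaining image by its own leaf. A leaf is leftmost for at most $L-1$ anchors, so $n\ge L$ images suffice. The family $\{\bar z_u\}$ is then the one constructed in Theorem 4.4(iii). ∎
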